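# Delay Optimality of Round Robin Access to Symmetric Channels, up to a Sharp Number of Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The queue of a secondary user with opportunistic access to $N$ primary channels is studied without any large buffer approximation. The packet arrivals and the number of busy channels may be arbitrary processes. The channel that changes state is assumed to be chosen uniformly, as it is for independent, identical continuous time Markov channels. With perfect sensing of one channel per slot, round robin access on demand can be coupled with any other policy so that its backlog is never more than $N-1$ packets larger. With $N-1$ extra buffer places, it never loses more packets. On Markov channels it meets the collision constraints whenever some stable policy does. If $k$ channels are sensed in every slot, with slotted primary traffic when $k>1$, the gap is $N-k-1$. Both backlog bounds are sharp for Markov channels. For general primary loads, no policy at all has a gap of $o(N)$. The bound $N-1$ also holds for slotted, positively correlated Markov channels with a small false alarm probability.

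*Index terms:* Delay optimal medium access, opportunistic access, myopic sensing, restless bandit, stochastic coupling.

## I. Introduction

This paper concerns the queueing delay of a secondary user who must search $N$ primary channels for transmission opportunities. The user sees only the channels that it senses, so each choice affects both its present service and what it knows later.

Chen, Tong and Zhao [1] asked which sensing and transmission policy minimizes delay under collision constraints. They measured delay by effective bandwidth, which describes the exponential decay of the overflow probability for constant arrivals and a large buffer. This leaves open the question about the queue itself: its distribution at a given buffer size and a given time, under bursty traffic.

The two questions differ in an essential way. Throughput and effective bandwidth depend on the service accumulated from time zero. The backlog depends on the service since the queue was last empty. While its queue is empty, a policy can look for spare idle channels at no cost and then use them to absorb a burst. A policy that maximizes cumulative service can therefore have the longer queue. We determine how much longer it can be.

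### A. Summary of Results and Contribution

We consider symmetric channels: the primary network seizes and releases channels uniformly at random, at arbitrary times. Sensing is perfect except in Section V. The user senses up to $k$ channels per slot, and the primary traffic is slotted if $k>1$.

The round robin policy (RR) keeps a channel until it fails and then sends it to the end of a list. Its on-demand version (OD-RR) senses only when it has packets. Neither uses any statistics. A competing policy may know all future arrivals and the entire future of the number of busy channels.

First, we couple each policy with any competitor $\pi$ so that, almost surely and for all $t$,
$$Q^{\rm RR}_t\le Q^\pi_t+N-k-1,\qquad Q^{\rm OD\text{-}RR}_t\le Q^\pi_t+N-1$$
(Theorem 1). This controls every quantile of the backlog, its mean, and its tail, whether light or heavy. The same theorem covers priority classes and packet losses. In the model of [1], OD-RR satisfies the collision constraints whenever any stable policy does (Corollary 1).

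Second, the constant $N-k-1$ is sharp for Markov channels, and so is $N-1$ when $k=1$ (Theorem 2). In particular, myopic sensing of one slotted channel minimizes the backlog in the stochastic order, for all arrivals and all positively correlated channel parameters, if and only if $N=2$.

Third, a linear gap is unavoidable. For $N\ge72$ divisible by four, there are a deterministic primary load and an arrival sequence for which every policy has a gap above $N/20-2$ (Theorem 3).

Finally, the bound $N-1$ survives false alarms on slotted, positively correlated Markov channels, for $k=1$ and under the condition on the error probability introduced in [6] (Theorem 4).

The main tool is a *lag* between the hidden channel states of two policies, each read in that policy's own order. Every extra success of the competitor uses up one unit of lag, and the lag is bounded.

### B. Related Work

Myopic policies for partially observed two-state channels were studied by Koole, Liu and Righter [5]. Zhao, Krishnamachari and Liu [2] identified the round robin structure. Its optimality for expected throughput on independent, identical, positively correlated Markov channels is due to Ahmad *et al.* [3], and to Ahmad and Liu [4] for $k>1$. False alarms are treated in [6] and multi-state channels in [7]. See [8] for a survey.

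The closest arguments are those of [3], [4]. They show, partly by coupling, that rotating the list by one place costs at most one unit of expected reward, and that exchanging two correctly ordered neighbors does not help. These two moves underlie our lag. Those papers have no arrivals, and their inequalities concern expected reward from a given information state. A queue requires a bound on all time windows at once.

Delay under partial channel information has been analyzed through large deviations in [1], [9], [10]. Sample path proofs of delay optimality are known for observed channels, notably that of Tassiulas and Ephremides [11]. Sensing ahead of need appears in [12], and exploring while the queue is empty appears in [13]. Our ordering of posterior laws is monotonicity under transpositions in the sense of [14], and Lemma 4 uses a Metropolis step. The proofs below are self-contained.

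## II. Network Model

### A. Primary Traffic

There are $N\ge2$ channels, each idle (state 1) or busy (state 0). Time is divided into slots of length $T$. A *seizure* makes one idle channel busy, and a *release* makes one busy channel idle.

The *load* consists of the initial number of idle channels and the times and types of these events. It does not say which channels are involved. Each slot has finitely many events, and simultaneous events occur in a specified order. Events on a slot boundary occur after the old slot and before sensing in the new one. The load is *slotted* if all events are on boundaries.

At the start of slot $t$, $A_t$ packets arrive. The load and the arrivals form the *environment*, whose law is arbitrary. We assume the following symmetry.

**(U)** Given the environment, the initial idle set is uniform among sets of its size. Given also the past, each seizure picks a uniform idle channel and each release picks a uniform busy channel.

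The *continuous time Markov channels* of [1] are independent and stationary, with exponential idle and busy periods of means $1/\lambda$ and $1/\mu$. We take the arrivals to be independent of them. Condition (U) holds because all idle channels have the same jump rate, as do all busy channels.

Postponing each event to the next slot boundary gives the *slotted Markov channels* of [2]–[4]. All transition probabilities with $0<p_{01}<p_{11}<1$ arise in this way. Condition (U) also covers a primary loss system with arbitrary call arrivals, exponential call durations and random channel assignment.

### B. Opportunistic Access Policy

In each slot the user chooses at most $k$ channels, where $1\le k\le N-1$. **Throughout, either $k=1$ or the load is slotted.** A chosen channel is *clear* if it is idle during the whole slot, and it can then deliver one packet. Otherwise it *fails*.

A competing policy $\pi$ may randomize and may know the whole environment in advance. For each chosen channel, it learns the state at the start of the slot and, if that state is idle, the first seizure of the channel within the slot. It learns these even when it does not transmit. This class contains all policies based on sensing results and acknowledgements.

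Let $R^\pi_t$ be the number of clear chosen channels in slot $t$. Let $Q^\pi_t$ be the backlog at the end of the slot, with $Q^\pi_0=0$. Write $A(s,t]=A_{s+1}+\dots+A_t$, and similarly for other sequences. With an infinite buffer,
$$Q^\pi_t\ge A(s,t]-R^\pi(s,t]\qquad(0\le s\le t).\tag{1}$$

Our policies keep a list of the channels, initially in uniformly random order. In slot $t$ they choose the first $k_t$ channels and send as many packets as possible on those sensed idle. They then move the failed channels to the end of the list.

- **RR** takes $k_t=k$.
- **OD-RR** takes $k_t=\min\{k,\text{number of packets present}\}$.

For slotted Markov channels, RR is the myopic policy. In continuous time, both policies switch after a collision as well as after a busy sensing result, unlike the sensing rule of [1]. There RR must listen through slots in which it has no packet. OD-RR needs only the sensing result and the acknowledgement.

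### C. Collision Constraints

For continuous time Markov channels with $k=1$, put $v=\mu/(\lambda+\mu)$. As in [1], a policy is *admissible* if it has no side information about the load and
$$\limsup_{n\to\infty}\frac1n\,\mathbb E[\text{collisions on channel } i\text{ in } n\text{ slots}]\le\gamma\,(1-ve^{-\lambda T})$$
for every $i$. It is *stable* if $\mathbb EQ_n^\pi/n\to0$.

## III. Optimality of Round Robin up to a Constant

A *coupling* of two policies is a joint construction with a common environment, in which the observations and decisions of each policy have their correct joint law with that environment. Symbols without a superscript refer to the round robin policy under discussion.

**Theorem 1.** *Assume (U) and perfect sensing, with $k=1$ or a slotted load. For every policy $\pi$, each of the following holds under a suitable coupling, almost surely and at all times.*

*(a) For RR, $R^\pi(s,t]\le R(s,t]+N-k-1$ for all $s\le t$, and $Q_t\le Q^\pi_t+N-k-1$.*

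*(b) For OD-RR, $Q_t\le Q^\pi_t+N-1$.*

*(c) Suppose that $\pi$ can hold $b$ packets and OD-RR can hold $b+N-1$, with excess packets dropped on arrival. Then OD-RR has lost no more packets than $\pi$.*

*The backlog bounds in (a) and (b) also hold, simultaneously, for every class of packets that the round robin policy serves ahead of all other packets.*

The last statement covers several users who share the transmitter. For example, serve packets in order of deadline and take the class with deadlines at most $t$. Then OD-RR has at most $N-1$ more overdue packets at time $t$ than any joint sensing and scheduling policy.

**Corollary 1.** *Consider continuous time Markov channels with $k=1$ and an infinite buffer, and let $\mathbb EA(0,n]/n\to a$. If some stable policy is admissible, then OD-RR is admissible. Moreover, for every policy $\pi$ and all $t$ and $b$,*
$$\Pr(Q^{\rm OD\text{-}RR}_t>b+N-1)\le\Pr(Q^\pi_t>b).$$

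The proofs rest on five lemmas.

### A. The Lag between Two Lists

Reading the channel states in the order of a list gives a *word* $y\in\{0,1\}^N$. Let $z_i(y)$ be the number of zeros before its $i$th one. For words with equally many ones, define the *lag*
$$d(y,y')=\max\Big\{0,\ \max_i\big(z_i(y)-z_i(y')\big)\Big\}.$$
It is zero if there are no ones. It satisfies the triangle inequality, and it is at most $N-1$ and at most the number of zeros.

The $i$th one has position $i+z_i$. Hence, for $D\ge0$, we have $d(y,y')\le D$ exactly when the ones can be paired so that each one of $y$ lies at most $D$ places to the right of its partner. If any pairing works, the pairing in order works.

**Lemma 1.** *Let $y,y'$ have equally many ones.*

*(a) Turning the $i$th one of each word into a zero does not increase the lag.*

*(b) There is a bijection between their zeros such that turning any two paired zeros into ones does not increase the lag.*

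*Proof.* In (a), the remaining pairs of ones keep their positions.

For (b), let each word have $n$ zeros, and let $q_j$ denote the position of the $j$th zero. For $D\le n$, the inequality $d(y,y')\le D$ says that $z_i(y)\ge j+D$ implies $z_i(y')\ge j$, for all $i$ and all $j\ge1$. Equivalently, no more ones follow zero number $j+D$ of $y$ than follow zero number $j$ of $y'$. That is,
$$q_{j+D}(y)\ge q_j(y')+D\qquad(1\le j\le n-D).\tag{2}$$

Call a pair of zeros *good* if the zero of $y$ lies at least $D$ places to the right of the zero of $y'$. Then (2) holds exactly when there are $n-D$ disjoint good pairs. Indeed, any such family can be replaced by the last $n-D$ zeros of $y$ and the first $n-D$ zeros of $y'$, paired in order.

Take $D=d(y,y')$, and pair zero $j$ of $y'$ with zero $j+D$ of $y$, modulo $n$. If $D=n$, the new lag is at most $n-1$. Otherwise, at least $(n-1)-D$ good pairs remain after any one pair is removed, so the new lag is at most $D$. ∎

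Let $\Phi_w y$ be the word obtained by moving the zeros among the first $w$ letters of $y$ to the end.

**Lemma 2.** *Let $d(y,y')\le D$. Let $f$ and $f'$ count the zeros among the first $w$ letters of $y$ and the first $w'$ letters of $y'$, where $0\le w,w'\le N-1$. Then*
$$d(\Phi_wy,\Phi_{w'}y')\le\min\{(D-f+f')^+,\ N-w-1\}.$$
*If $w=w'$, then $D-f+f'\ge0$.*

*Proof.* We have $z_i(\Phi_wy)=(z_i(y)-f)^+$, and likewise for $y'$. The first bound follows from $u^+-v^+\le(u-v)^+$. A positive $z_i(\Phi_wy)$ counts the zeros that precede a one among the last $N-w$ letters of $y$, which gives the second bound.

Finally, let $w=w'$ and $f>D$. By (2), $q_{f-D}(y')\le q_f(y)\le w$, so $f'\ge f-D$. ∎

### B. Structural Properties of the Posterior

Let $P$ be a law on channel state vectors with a fixed number of ones. Let $x^{ab}$ be $x$ with the states of channels $a$ and $b$ exchanged. Write $a\succeq b$ if
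$$P(x)\ge P(x^{ab})\quad\text{whenever }x_a=1,\ x_b=0.$$
A list is *sorted* for $P$ if $a\succeq b$ whenever $a$ precedes $b$.

**Lemma 3.** *The relation $a\succeq b$ holds if $a$ is surely idle or $b$ is surely busy. It is preserved by conditioning on the states of other channels, by a uniform seizure, and by a uniform release.*

*Proof.* Let $x_a=1$ and $x_b=0$. In the first two cases, $P(x^{ab})=0$. Conditioning on other channels multiplies $P(x)$ and $P(x^{ab})$ by the same factor.

After a seizure, the probability of $x$ is a constant times $\sum_{j:x_j=0}P(x+e_j)$, where $e_j$ is the $j$th unit vector. Compare this with the sum for $x^{ab}$. The terms with $j\notin\{a,b\}$ are ordered by assumption. The remaining terms are equal, since $x+e_b=x^{ab}+e_a$. For a release, use $\sum_{j:x_j=1}P(x-e_j)$ and $x-e_a=x^{ab}-e_b$. ∎

**Lemma 4.** *Let $\ell$ be sorted for $P$, and let $\tilde\ell$ be any list. There is a random map $x\mapsto\tilde x$ that preserves $P$ and satisfies*
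$$d\big(x\text{ read in the order }\ell,\ \ \tilde x\text{ read in the order }\tilde\ell\big)=0.$$

*Proof.* Pass from $\ell$ to $\tilde\ell$ by exchanges of neighbors, exchanging each pair at most once. Each step then replaces neighbors $(a,b)$, with $a\succeq b$, by $(b,a)$.

At that step, replace $x$ by $x^{ab}$ with probability $\min\{1,P(x^{ab})/P(x)\}$. This preserves $P$ by detailed balance. If the states are exchanged, or are equal, the word is unchanged. Otherwise $x_a=1$ and $x_b=0$, and the word changes by $10\to01$. In each case the lag from the old word to the new word is zero. The triangle inequality completes the proof. ∎

### C. The Coupling

**Lemma 5.** *Let a round robin policy choose $k_t\le k$ from its own past and the environment. It can be coupled with any $\pi$ so that there are integers $0\le D_t\le N-1$, with $D_0=0$, satisfying*
$$R^\pi_t-R_t\le D_{t-1}-D_t,\qquad D_t\le\max\{D_{t-1},\,N-k-1\}\tag{3}$$
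*whenever $k_t=k$. If the load is slotted, then also $D_t\le N-k_t-1$ in every slot.*

*Proof.* Condition on the environment, on the initial list, and on the private randomness of $\pi$. We may assume that $\pi$ always chooses $k$ channels, since it can ignore any added ones.

Let $H$ be the current observation history of $\pi$, and let $P_H$ be the posterior law of the channel states that $\pi$ would have in the real system. We maintain a state vector $X$ for round robin, a state vector $X'$ for $\pi$, and an auxiliary list for $\pi$ that depends only on $H$. Let $y$ and $y'$ be the two words. Initially $X'=X$ is uniform and the lists agree. There are three kinds of steps.

1. *Primary event.* For a seizure, pick $i$ uniformly and turn off the $i$th one of both words. For a release, pick a uniform pair of zeros from Lemma 1(b) and turn both on.
2. *Choice.* When $\pi$ chooses its channels, move them to the front of its list, keeping the order of the others. Apply the map of Lemma 4 for $P_H$ to $X'$. Leave $X$ unchanged.
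3. *Observation.* At the sensing instant, and after each event inside the slot, each policy's chosen channels that have not yet failed are read from its own state vector. Those found busy move to the end of its list. The readings from $X'$ are added to $H$.

All random choices use fresh randomness.

*The auxiliary list is sorted before each choice.* This is true initially, because the law is uniform. By Lemma 3, primary events preserve it. After an observation, the list consists of surely idle channels, then the channels not read in that observation in their old order, then surely busy channels. By Lemma 3 it is sorted again. Thus step 2 is well defined.

*Both policies have the correct law.* In step 1, the affected channel in each system is uniform given the entire past. Nothing else changes $X$, so the round robin system has the correct law.

For $\pi$, we claim that the conditional law of $X'$ given $H$ is always $P_H$. Step 1 applies the true transition kernel to this law, step 2 preserves it, and step 3 conditions it on the new readings. The claim follows by induction. Hence each new observation has its correct conditional law given $H$. The whole history of $\pi$, including its queue, therefore has the correct law.

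*The inequalities hold.* Let $D_t=d(y,y')$ at the end of slot $t$, and put $D=D_{t-1}$. Step 1 does not increase the lag, by Lemma 1. Neither does step 2, by Lemma 4 and the triangle inequality. So the lag is at most $D$ just before sensing.

Suppose that $k_t=k$, and that round robin and $\pi$ find $f$ and $f'$ busy channels. By Lemma 2, the lag after sensing is at most
$$\min\{D-f+f',\ N-k-1\}.$$
For a slotted load, $R_t=k-f$ and $R^\pi_t=k-f'$, which gives (3). Lemma 2 with $w=k_t$ gives the last assertion of the lemma.

It remains to treat events inside the slot when $k=1$. Each policy fails at most once. By Lemma 2, a failure of both does not increase the lag. A failure of $\pi$ alone increases it by at most one. A failure of round robin alone reduces it by at least one, unless it is already zero. There are three cases.

- If $f=f'$, then either both have failed already or both words begin with a one. Step 1 pairs these ones, so the policies fail together or not at all. Thus $R_t=R^\pi_t$ and $D_t\le D$.
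- If $(f,f')=(1,0)$, the lag after sensing is at most $D-1$. Either $\pi$ succeeds and $D_t\le D-1$, or it fails and $D_t\le D$.
- If $(f,f')=(0,1)$, the lag after sensing is at most $\min\{D+1,N-2\}$. Either round robin succeeds and this bound persists, or it fails and $D_t\le D$.

In each case (3) holds. ∎

### D. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Use the coupling of Lemma 5. If $k_u=k$ for all $s<u\le t$, summing (3) gives
$$R^\pi(s,t]\le R(s,t]+D_s.\tag{4}$$
In (a) and (b), let $A$ and $Q$ count only the packets of the given class, which may be all packets. Inequality (1) remains valid.

(a) By (3), $D_s\le N-k-1$ for all $s$, so (4) gives the bound on windows. Let $s\le t$ be the last time with $Q_s=0$. Then $Q_t=A(s,t]-R(s,t]$, and (1) and (4) give $Q_t\le Q^\pi_t+N-k-1$.

(b) Let $s\le t$ be the last slot in which fewer than $k$ packets of the class were present after the arrivals, or $s=0$ if there is none. We have
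$$Q_s+D_s\le N-1.\tag{5}$$
Indeed, if $s=0$ or $k=1$, then $Q_s=0$. Otherwise the load is slotted, $Q_s\le k_s$, and $D_s\le N-k_s-1$.

In each slot of $(s,t]$, OD-RR chooses $k$ channels and every clear one carries a packet of the class. Therefore
$$Q_t=Q_s+A(s,t]-R(s,t]\le Q_s+D_s+Q^\pi_t\le Q^\pi_t+N-1.$$

(c) Let $L_t$ and $S_t$ count the packets lost and delivered up to slot $t$. Suppose that $t$ is the first slot with $L_t>L^\pi_t$. The buffer of OD-RR is then full after the arrivals in slot $t$, so
$$S_{t-1}=A(0,t]-L_t-(b+N-1),\qquad S^\pi_{t-1}\ge A(0,t]-L^\pi_t-b.$$
Hence $S^\pi_{t-1}-S_{t-1}>N-1$.

Let $s\le t-1$ be the last slot with $k_s<k$, or $s=0$ if there is none. Since $L_s\le L^\pi_s$, we have $S^\pi_s-S_s\le Q_s$. Inequality (5) holds as before, and (4) gives $S^\pi_{t-1}-S_{t-1}\le Q_s+D_s\le N-1$. This is a contradiction. ∎

For $k=1$, the proof of (b) bounds the gap by the lag at the last slot without packets. If the idle channels were moved to the front of the list for free at the end of each such slot, that lag would be zero and the resulting queue would be no longer than that of any $\pi$. The whole gap thus comes from slots in which round robin has nothing to send.

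*Proof of Corollary 1.* Without side information, a transmission on a channel sensed idle succeeds with conditional probability $e^{-\lambda T}$ and collides otherwise. The expected number of collisions is therefore at least $e^{\lambda T}-1$ times the expected number of deliveries. Equality holds for OD-RR, which sends only real packets and only on channels sensed idle.

A stable policy delivers at rate $a$. If it is admissible, then
$$a\,(e^{\lambda T}-1)\le N\gamma\,(1-ve^{-\lambda T}).$$
OD-RR delivers no more packets than arrive, and its random initial list makes its expected collisions equal on all channels. It is therefore admissible. The probability bound follows from Theorem 1(b). ∎

## IV. Sharpness

### A. The Constants for Round Robin

**Theorem 2.** *Consider slotted Markov channels, or continuous time Markov channels with $k=1$. In each case below there are channel parameters, deterministic arrivals, a time $t$, and a policy $\pi$ using only sensing results and acknowledgements, for which the stated inequality holds.*

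*(a) If $N\ge k+2$, then $\Pr(Q^{\rm RR}_t\ge N-k)>\Pr(Q^\pi_t\ge2)$.*

*(b) If $k=1$, then $\Pr(Q^{\rm OD\text{-}RR}_t\ge N-1)>\Pr(Q^\pi_t\ge1)$.*

*In these cases, no coupling can lower the constants in Theorem 1(a) and (b).*

*Proof.* Take $\lambda=\mu=\delta$. No packets arrive in the first $N$ slots. Then $k$ packets arrive in each of $M$ slots, and $t=N+M$. The policy $\pi$ senses every channel during the first $N$ slots, lists first the channels last seen idle, and then follows RR. For each of the three policies, $Q_t$ is the number of failures in the last $M$ slots.

(a) Let $M>2N$, and run RR and $\pi$ on the same channels. Put $E=\{Q_t^{\rm RR}\ge N-k\}$ and $E'=\{Q^\pi_t\ge2\}$.

Primary events occur at total rate $N\delta$. In the slotted model, we assign each event to the slot at whose end it takes effect. For fixed $M$, two or more events occur with probability $O(\delta^2)$. An event occurs in the first $2N$ or the last $N$ slots with probability at most $3N^2\delta T$.

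Outside these two exceptions, $E'$ implies $E$. Indeed, if fewer than $k$ channels are idle at some time, both policies fail at least $N$ times. Otherwise $\pi$ fails at most once.

Now suppose that the initial word of RR is $1^k0^{N-k-1}1$, and that the only event is a seizure of its first channel in one of the $M-2N$ middle slots. Then RR fails $N-k$ times and $\pi$ fails once. This has probability $2^{-N}(M-2N)\delta T+O(\delta^2)$. Therefore
$$\Pr(E)-\Pr(E')\ge\delta T\big(2^{-N}(M-2N)-3N^2\big)-O(\delta^2).$$
Choose $M$ large and then $\delta$ small.

(b) Take $M=N-1$ and let $\delta\to0$. In the limit, OD-RR fails $N-1$ times when the first $N-1$ channels of its list are busy, which has probability $2^{-(N-1)}$. The policy $\pi$ fails only when all channels are busy, which has probability $2^{-N}$. ∎

### B. A Lower Bound for Every Policy

One might try to remove the gap by exploring in empty slots. For general loads this fails, because different quantiles of the backlog call for different explorations.

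**Theorem 3.** *Let $k=1$ and $N=4n\ge72$. There are a deterministic slotted load, deterministic arrivals and a time $t$ with the following property. For every policy $\sigma$ and every integer $0\le C\le N/20-2$, some policy $\pi$ and some $x$ satisfy*
$$\Pr(Q^\sigma_t>x+C)>\Pr(Q^\pi_t>x).$$

*Proof.* The environment has three phases.

1. A set $U$ of $2n$ channels is idle for $N$ slots.
2. There are $n$ seizures followed by one release. The resulting set $I$ of $n+1$ channels is idle for $2n$ slots.
3. There are $n$ more seizures, which leave one idle channel, the *survivor*. One packet then arrives in each of $N$ slots, the last of which is $t$.

There are no other arrivals. For any policy, $Q_t\ge F$, where $F$ counts the slots of phase 3 before the survivor is first chosen.

A policy can learn $U$ in phase 1. If it senses the complement of $U$ in phase 2, it has at most $2n+1$ candidates for the survivor and achieves $Q_t\le2n$. If it senses $U$ instead, and first tries the idle channels found there, it achieves $\Pr(Q_t>n)\le1/(n+1)$. So if the theorem fails for $\sigma$ and $C$, then under $\sigma$
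$$F\le2n+C\ \text{ almost surely},\qquad \Pr(F>n+C)\le\frac1{n+1}.\tag{6}$$
By averaging, we may fix $U$ and the private randomness of $\sigma$ so that (6) still holds. Note that $C+2\le n/5$.

Let $B$ be the event $I\subset U$. It has probability $1/3$, and given $B$ the set $I$ is uniform among the $(n+1)$-subsets of $U$.

*On $B$, the policy $\sigma$ finds at most $C+1$ idle channels in phase 2.* Suppose that, for some $I\subset U$, it has found exactly $C+2$ by some slot. Remove from $I$ a channel not yet sensed in phase 2, and call the result $I'$. Continue phase 2 with the answer "idle" exactly on $I'$. In total, at most $2n-C-2$ channels are found busy.

For every unsensed $c\notin I'$, the set $I'\cup\{c\}$ is a possible idle set and agrees with all these answers. Such a $c$ exists, since $3n>2n$. So this history has positive probability, and each of the at least $2n+C+2$ channels not found busy can be the survivor. Then $F\ge2n+C+1$ with positive probability, contrary to (6).

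*This leaves too much of $U$ unexplored.* Let $V$ be the number of distinct channels of $U$ sensed in phase 2. Given $B$, their states in order of first sensing form an initial segment of a uniform arrangement of $n+1$ ones and $n-1$ zeros. This segment ends before the $(C+2)$th one. Hence
$$\mathbb E[V\mid B]\le(C+2)\frac{2n+1}{n+2}\le2C+4.$$

Given $B$ and the observations of phase 2, the survivor is unsensed with probability at least $(n-C)/(n+1)\ge4/5$. It is then uniform on $2n-V$ channels. The first $n+C+1$ attempts cover at most $n+C+1$ of them. Therefore
$$\Pr(F>n+C)\ge\frac13\cdot\frac45\cdot\frac{n-3C-5}{2n}\ge\frac4{75}>\frac1{n+1},$$
since $n\ge18$. This contradicts (6). ∎

## V. Sensing with False Alarms

Consider slotted Markov channels with $k=1$. A chosen idle channel now fails with probability $\eta$, independently of everything else. As in [6], a policy observes only success or failure. A competitor may know the parameters and all arrivals, but not the load.

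**Theorem 4.** *In this model, let $0<p_{01}<p_{11}<1$ and $\eta\le p_{10}p_{01}/(p_{11}p_{00})$. Then OD-RR can be coupled with any $\pi$, with common arrivals, so that $Q_t\le Q^\pi_t+N-1$ for all $t$ almost surely.*

*Proof.* The posterior of $\pi$ before sensing is a product law with idle probabilities in $[p_{01},p_{11}]$. A list in nonincreasing order of these probabilities is sorted. After a success, the sensed channel is surely idle. After a failure, its odds of being idle are at most $\eta p_{11}/p_{10}\le p_{01}/p_{00}$. Transitions preserve the order of the probabilities. So the auxiliary list stays sorted, as observed in [6], and step 2 of Lemma 5 still applies.

From a word $y$, one *move* senses the first letter, sends it to the end on failure, and applies the channel transition. Call the reward $R$ and the new word $Y$. We claim that the moves from any $y,y'$ with equally many ones can be coupled so that $Y,Y'$ have equally many ones and
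$$R'-R+d(Y,Y')\le d(y,y').\tag{7}$$

A transition is a sequence of uniform seizures and releases whose law depends only on the number of ones. By Lemma 1, two transitions can be coupled without increasing the lag. We use this in the first two cases.

*Equal first letters.* Use the same false alarm variable. Then $R=R'$, and either both words rotate or neither does. The lag does not increase.

*$y$ begins with 0 and $y'$ with 1.* Rotating $y$ lowers the lag by one. A false alarm that rotates $y'$ cannot decrease any $z_i(y')$. So (7) holds.

*$y=(1,0,u)$ and $y'=(0,1,u)$.* Here the lag is zero and $R'=0$. Let $u$ pass to the same word $\tilde u$ in both systems. Let $(\alpha,\beta)$ be the next states of the displayed one and zero in $y$, and $(\alpha',\beta')$ those in $y'$. Then
$$Y'=(\alpha',\tilde u,\beta'),\qquad Y=\begin{cases}(\alpha,\beta,\tilde u),&R=1,\\(\beta,\tilde u,\alpha),&R=0.\end{cases}$$
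Couple them so that $\alpha+\beta=\alpha'+\beta'$ and
$$\{R=0,\ (\alpha,\beta)=(1,0)\}\subset\{(\alpha',\beta')=(0,1)\}.$$
This is possible because the two events have probabilities $\eta p_{11}p_{00}\le p_{10}p_{01}$.

If $R=1$, pairing the ones of $\tilde u$ with their copies shows that $d(Y,Y')\le1$. If $R=0$, then either $Y=Y'$, or $Y=(1,\tilde u,0)$ and $Y'=(0,\tilde u,1)$. In both cases the lag is zero. So (7) holds.

*$y$ begins with 1 and $y'$ with 0, in general.* Move the first one of $y'$ to position 2, which gives a word $(0,1,u)$. Consider the chain
$$y,\qquad(1,0,u),\qquad(0,1,u),\qquad y'.$$
Its first lag is at most $d(y,y')$, and the other two are zero. Each consecutive pair is covered above. Glue the three couplings and use the triangle inequality to obtain (7).

Use this coupling in place of steps 1 and 3 of Lemma 5 whenever OD-RR has a packet. In other slots, let $\pi$ observe and update its list, and couple the transitions by Lemma 1. Each system follows its true kernel given the past, so both laws are correct as before. Let $D_t$ be the lag after the transition that follows slot $t$. Then (7) gives (4), and the proof of Theorem 1(b) applies. ∎

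## VI. Conclusions

For symmetric channels with perfect sensing, round robin access is delay optimal up to a number of packets that does not depend on the arrivals, the primary load or the time horizon. For Markov channels this number is sharp, and the on-demand policy is compatible with every collision constraint that permits stability. For general loads, a gap linear in $N$ cannot be avoided.

The results do not identify the exact minimizer of mean delay for a given arrival law, and Theorem 3 is not proved for Markov channels. Non-identical channels, and independent channels with non-exponential holding times, are not covered by (U).
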